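# A short proof of the functional central limit theorem for Poisson and rejective survey sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the functional central limit theorem of Bertail, Chautru and Clémençon for Poisson and rejective sampling. The population is iid, and the inclusion probabilities are asymptotically a function of an auxiliary variable, bounded away from zero and not identically one. The indexing class has a square integrable envelope, a finite uniform entropy integral and the usual measurability properties. The rejective case is deduced from the Poisson case by one coupling: rejective samples of different sizes can be nested, so that prescribing the sample size is almost the same as confining it to a window of positive limiting probability. No local limit theorem, expansion of inclusion probabilities or limit theorem for dependent variables is needed. The convergence holds unconditionally, and also given almost every population sequence.

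**Keywords:** survey sampling; empirical processes; Poisson sampling; rejective sampling; monotone coupling

## 1 Introduction

Survey data come with unequal inclusion probabilities, and the Horvitz-Thompson empirical measure corrects for them by weighting. Confidence bands and the delta method require a functional central limit theorem (FCLT) for this measure. Bertail, Chautru and Clémençon (BCC hereafter) stated one for Poisson sampling, where units are selected independently, and for rejective sampling, which is Poisson sampling conditioned on its size. In their preprint it consists of Theorem 4.2, Theorem 4.3 and Corollary 4.1. The difficulty lies in the rejective case: the conditioning event has vanishing probability, so weak convergence does not automatically survive it.

Existing treatments rest on the theory of Hájek (1964), who proved a central limit theorem for rejective sampling and approximated its inclusion probabilities; see also Berger (1998) and Boistard et al. (2012, 2017). Pasquazzi (2019a,b) weakened the assumptions of BCC and supplied details of the equicontinuity argument. Han and Wellner (2021) treated general designs and Donsker classes. Popov (2026) found a counterexample to their maximal inequality and repaired it for sub-Gaussian designs, and Han (2026) gave a short elementary repair. These three works take finite-dimensional convergence as a hypothesis. For rejective sampling, this route thus has three components: a central limit theorem for dependent indicators, a maximal inequality for them, and an approximation of the inclusion probabilities.

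We dispense with the first two components and obtain the third in a few lines. Confining the size of a Poisson sample to within $\delta\sqrt N$ of its mean does not alter the limit of the suitably centred process, since the two are asymptotically independent. By nesting the samples, we show that all sizes in this window give the same process up to an error $O(\delta)$ in supremum norm. It remains to let $\delta$ tend to zero.

Several ideas are borrowed. Deriving conditional limit theorems from stochastic monotonicity is due to Nerman (1998) in finite dimension; see also Janson (2007). Deriving them from equicontinuity of the conditional laws goes back to Steck (1957) and Sweeting (1989). Hájek (1964) already compared the two designs by adding and deleting units. The monotonicity that we use is known (Efron, 1965; Jonasson and Nerman, 1996) and is reproved here. Our contribution is to combine it with an explicit bound on inclusion probabilities, so as to transfer the whole process at once.

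Section 2 sets out the assumptions and the classical tools, and Section 3 defines the processes. The results are stated in Section 4 and discussed in Section 5. The proofs are gathered in the Appendix.

## 2 Background and Preliminaries

### 2.1 Sampling designs and superpopulation

Let $(\mathbf X_i,\mathbf W_i)_{i\ge1}$ be iid copies of a pair $(\mathbf X,\mathbf W)$ with values in a measurable space $\mathcal X\times\mathcal W$. We call this sequence the *data*, and write $\mathbb P$ for the law of $\mathbf X$. The population is $\mathcal U_N=\{1,\dots,N\}$. The symbols $\Pr$ and $\mathbb E_S$ refer to the drawing of the sample, with the data held fixed.

A *Poisson sample* $S\subset\mathcal U_N$ contains each unit $i$ independently with probability $p_i=p_{N,i}\in(0,1]$, a measurable function of $(\mathbf W_1,\dots,\mathbf W_N)$. Put
$$q_i=1-p_i,\qquad \mu_N=\sum_{i=1}^Np_i,\qquad d_N=\sum_{i=1}^Np_iq_i,\qquad \zeta_N=\frac{\#S-\mu_N}{\sqrt N}.$$
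A size $k$ is *possible* if $\Pr(\#S=k)>0$. A *rejective sample* $S_k$ then has the law of $S$ given $\#S=k$, and its inclusion probabilities are $\pi_i(k)=\Pr(i\in S_k)$. The design is *canonical* when $k=\mu_N$.

**Assumption 2.1** There are $\pi_\star>0$ and a measurable $p:\mathcal W\to[\pi_\star,1]$ such that $\mathbb E\,p(\mathbf W)<1$ and $\max_{i\le N}|p_i-p(\mathbf W_i)|\to0$ almost surely.

BCC take $p_i=p(\mathbf W_i)$. The assumption also covers the weights $nW_i/\sum_jW_j$ of their Remark 4.1, when $W$ is bounded and bounded away from zero and $n/N\to\lambda\in(0,1)$.

### 2.2 Classes of functions

Let $\mathcal F$ be a class of measurable real functions on $\mathcal X$, and let $\|\cdot\|_{\mathcal F}$ be the supremum norm of $\ell^\infty(\mathcal F)$. We write $\|h\|_N^2=N^{-1}\sum_{i\le N}h(\mathbf X_i)^2$ and
$$\mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_{2,\mathbb P}<\delta\}.$$
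Covering numbers $\mathcal N$ use balls centred in the set to be covered, and $Q$ ranges over finitely supported probability measures.

**Assumption 2.2** The class $\mathcal F$ has a measurable envelope $H$ with $\mathbb PH^2<\infty$, and $J(\infty)<\infty$, where
$$J(\delta)=\int_0^\delta\sup_Q\sqrt{\log\mathcal N(\varepsilon\|H\|_{2,Q},\mathcal F,\|\cdot\|_{2,Q})}\,d\varepsilon .$$

Replacing $H$ by $H+1$, we may take $H\ge1$.

A class $\mathcal G$ is *$\mathbb P$-measurable* if $\sup_{g\in\mathcal G}|\sum_{i\le N}e_ig(x_i)|$ is measurable for the completion of $\mathbb P^{\otimes N}$, for every $N$ and $e\in\mathbb R^N$.

**Assumption 2.3** The classes $\mathcal F_\delta$, $\delta>0$, and $\{(f-g)^2:f,g\in\mathcal F\}$ are $\mathbb P$-measurable.

**Remark 2.1** This is the measurability condition of the classical Donsker theorem under uniform entropy (van der Vaart and Wellner, 1996, Theorem 2.5.2). It holds for countable and for pointwise measurable classes. BCC do not list it, but some such condition is needed, as an example of Durst and Dudley (1981) shows. Under the continuum hypothesis, well-order $[0,1]$ with countable initial segments, and let $\mathcal F$ consist of their indicators. Take $\mathbb P$ uniform and $p_i=1/2$. Assumption 2.2 holds and the covariance (4) below is zero. Yet the process (2) has variance close to $1/4$ at a segment containing half the data.

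### 2.3 Classical tools

Besides the strong law, the Lindeberg theorem and Hoeffding's inequality, we use three facts from van der Vaart and Wellner (1996). Weak convergence, written $\Rightarrow$, is understood as in that book and can be tested on bounded Lipschitz functions.

**(F1)** (Theorem 2.4.3.) Let $\mathcal G$ be $\mathbb P$-measurable with integrable envelope $G$, and let $\sup_Q\mathcal N(\varepsilon\,QG,\mathcal G,L_1(Q))<\infty$ for all $\varepsilon>0$. Then $\sup_{g\in\mathcal G}|N^{-1}\sum_{i\le N}g(\mathbf X_i)-\mathbb Pg|\to0$ almost surely.

**(F2)** (Corollary 2.2.8.) If a separable process on a semimetric space $(T,\rho)$ satisfies $\Pr(|Y_s-Y_t|>x)\le2e^{-x^2/(2\rho(s,t)^2)}$, then, for a universal constant $K$,
$$\mathbb E\sup_{\rho(s,t)\le\eta}|Y_s-Y_t|\le K\int_0^\eta\sqrt{\log\mathcal N(\varepsilon/2,T,\rho)}\,d\varepsilon .$$

**(F3)** (Theorems 1.5.4 and 1.5.7, Addendum 1.5.8.) Let $(T,\rho)$ be totally bounded, and let $Y_N$ be processes with bounded paths whose finite-dimensional laws converge. If
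$$\lim_{\delta\to0}\limsup_N\mathbb E^*\Big(1\wedge\sup_{\rho(s,t)<\delta}|Y_N(s)-Y_N(t)|\Big)=0,$$
then $Y_N$ converges weakly in $\ell^\infty(T)$ to a tight limit with uniformly $\rho$-continuous paths.

## 3 The empirical processes

### 3.1 Horvitz-Thompson processes

For a sample $s\subset\mathcal U_N$ and weights $\mathbf w=(w_1,\dots,w_N)$, let
$$\mathbb G_N^{\mathbf w}(s)f=\frac1{\sqrt N}\sum_{i=1}^N\Big(\frac{\mathbb I\{i\in s\}}{w_i}-1\Big)f(\mathbf X_i).\tag{1}$$
For a rejective sample $S_n$, we use the Poisson weights $\mathbf p=(p_i)$ and the true inclusion probabilities $\boldsymbol\pi=(\pi_i(n))$. Ratios with a zero denominator are set to zero; in our theorems this almost surely concerns only finitely many $N$.

### 3.2 Removing the effect of the sample size

Following Hájek and BCC, put
$$\theta_N(f)=\frac1{d_N}\sum_{i=1}^Nq_if(\mathbf X_i),\qquad a_i(f)=\frac{f(\mathbf X_i)}{p_i}-\theta_N(f),$$
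$$\widetilde{\mathbb G}_N(s)f=\frac1{\sqrt N}\sum_{i=1}^N(\mathbb I\{i\in s\}-p_i)\,a_i(f).\tag{2}$$
Since $\sum_ip_iq_ia_i(f)=0$, the variables $\widetilde{\mathbb G}_N(S)f$ and $\zeta_N$ are uncorrelated given the data. Moreover,
$$\mathbb G_N^{\mathbf p}(s)=\widetilde{\mathbb G}_N(s)+\frac{\#s-\mu_N}{\sqrt N}\,\theta_N .\tag{3}$$

## 4 Asymptotic results

A convergence holds *conditionally* if it holds under $\Pr$ for almost every data sequence. It holds *unconditionally* if it holds under the joint law of the data and the sample.

### 4.1 The Poisson design

#### 4.1.1 The covariance

Given the data, $\widetilde{\mathbb G}_N(S)$ has covariance $\Sigma_N(f,g)=N^{-1}\sum_ip_iq_ia_i(f)a_i(g)$. Define
$$D_p=\mathbb E\big[p(\mathbf W)(1-p(\mathbf W))\big],\qquad \theta_p(f)=D_p^{-1}\,\mathbb E\big[(1-p(\mathbf W))f(\mathbf X)\big],$$
$$\Sigma(f,g)=\mathbb E\Big[\Big(\frac1{p(\mathbf W)}-1\Big)f(\mathbf X)g(\mathbf X)\Big]-D_p\,\theta_p(f)\theta_p(g).\tag{4}$$
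Note that $D_p\ge\pi_\star(1-\mathbb E\,p(\mathbf W))>0$.

**Lemma 4.1 – Laws of large numbers.** *Under Assumptions 2.1–2.3, $(\mathcal F,\|\cdot\|_{2,\mathbb P})$ is totally bounded and, almost surely:*

(a) $\|H\|_N\to\|H\|_{2,\mathbb P}$, $\ \max_{i\le N}H(\mathbf X_i)=o(\sqrt N)$ *and* $d_N/N\to D_p$;

(b) $\sup_{f,g\in\mathcal F}\big|\|f-g\|_N^2-\|f-g\|_{2,\mathbb P}^2\big|\to0$;

(c) $\Sigma_N(f,g)\to\Sigma(f,g)$ *for all* $f,g\in\mathcal F$.

#### 4.1.2 The limit theorem

We keep track of the sample size, which is what makes the next step possible.

**Theorem 4.1 – FCLT under Poisson sampling.** *Under Assumptions 2.1–2.3, there is a tight centred Gaussian process $\mathbb G$ in $\ell^\infty(\mathcal F)$, with covariance $\Sigma$ and uniformly $\|\cdot\|_{2,\mathbb P}$-continuous paths, such that*
$$\widetilde{\mathbb G}_N(S)\Rightarrow\mathbb G$$
*conditionally and unconditionally. Conditionally, one also has $(\widetilde{\mathbb G}_N(S),\zeta_N)\Rightarrow(\mathbb G,Z)$, where $Z$ is centred normal with variance $D_p$ and independent of $\mathbb G$.*

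This contains Theorem 4.2 of BCC, whose Lindeberg-Feller hypothesis is not needed.

### 4.2 The rejective design

#### 4.2.1 Comparing sample sizes

The next two lemmas hold for every $N$ and all $p_1,\dots,p_N\in(0,1]$.

**Lemma 4.2 – Nested samples.** *If $k\le l$ are possible sizes, then $S_k$ and $S_l$ can be coupled so that $S_k\subset S_l$.*

**Lemma 4.3 – Inclusion probabilities.** *Let $k$ be a possible size and $m=|k-\mu_N|+1$. Then $\sum_i|\pi_i(k)-p_i|\le2m$. If $m<d_N$, then*
$$|\pi_i(k)-p_i|\le\frac{m}{d_N-m}\,p_i\qquad\text{for all }i.$$

In the canonical case the order $1/d_N$ is known (Hájek, 1964; Boistard et al., 2012). Here we need a bound that also covers non-canonical sizes.

#### 4.2.2 From Poisson to rejective sampling

The transfer involves $\mathcal F$ only through its envelope.

**Proposition 4.1 – Transfer.** *Fix a data sequence for which $N/d_N$ and $N^{-1}\sum_iH(\mathbf X_i)$ are bounded for large $N$. Suppose that $(\widetilde{\mathbb G}_N(S),\zeta_N)\Rightarrow(\mathbb G,Z)$, where $\mathbb G$ is tight and $Z$ is a non-degenerate centred normal variable independent of $\mathbb G$. If $n=n_N$ is a possible size and $n-\mu_N=o(\sqrt N)$, then $\widetilde{\mathbb G}_N(S_n)$, $\mathbb G_N^{\mathbf p}(S_n)$ and $\mathbb G_N^{\boldsymbol\pi}(S_n)$ all converge weakly to $\mathbb G$.*

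**Theorem 4.2 – FCLT under rejective sampling.** *Let Assumptions 2.1–2.3 hold. Let $n$ be a possible size, depending measurably on $(\mathbf W_1,\dots,\mathbf W_N)$, with $n-\mu_N=o(\sqrt N)$ almost surely. Then, with $\mathbb G$ as in Theorem 4.1,*
$$\mathbb G_N^{\mathbf p}(S_n)\Rightarrow\mathbb G\qquad\text{and}\qquad\mathbb G_N^{\boldsymbol\pi}(S_n)\Rightarrow\mathbb G$$
*in $\ell^\infty(\mathcal F)$, conditionally and unconditionally.*

The case $n=\mu_N$ gives Theorem 4.3 and Corollary 4.1 of BCC. One may also take $n=\lfloor\mu_N\rfloor$, which is useful because $\sum_ip(\mathbf W_i)$ is rarely an integer.

**Remark 4.1** In the canonical case the hypotheses may equally be placed on the true inclusion probabilities $\pi_i=\pi_i(n)$, because $\sum_i|\pi_i-p_i|\le2$. If the $\pi_i$ satisfy Assumption 2.1, then $d_N\ge\sum_i\pi_i(1-\pi_i)-2\to\infty$. Lemma 4.3 gives $\max_i|\pi_i-p_i|\to0$, so the $p_i$ satisfy it too. Likewise, if $p_i=p(\mathbf W_i)$, $\pi_i\ge\pi_\star$ and $\limsup n/N<1$, the strong law gives $p(\mathbf W)\ge\pi_\star$ almost surely and $\mathbb E\,p(\mathbf W)<1$.

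#### 4.2.3 Nearby designs

As in Berger (1998) and BCC, one further extension is immediate. Let $R_N$ be the law of $S_n$, and let $\widetilde R_N$ be a design with $\sum_s|\widetilde R_N(s)-R_N(s)|\to0$ almost surely. Changing the design alters the expectation of a function bounded by 1 by at most this sum. The conditional convergence in Theorem 4.2 therefore persists for samples drawn from $\widetilde R_N$, with the same weights $\mathbf p$ or $\boldsymbol\pi$.

## 5 Discussion

The Poisson step is the standard combination of the Lindeberg theorem and chaining. The simplification lies in the rejective step, which consists of one induction, one identity and one coupling estimate (Sections A.3–A.5). These sections use no Fourier analysis, second-order inclusion probabilities or negative association. Finite-dimensional convergence and tightness are inherited together.

Proposition 4.1 requires neither an entropy condition nor a lower bound on individual $p_i$, so any joint Poisson FCLT of the stated form has a rejective counterpart. On the other hand, the method is specific to conditional Poisson designs and their neighbours, whereas the inequalities of Popov (2026) and Han (2026) apply to many other designs. Finally, the parenthetical mention of exchangeability in Assumption 4.1 of BCC cannot replace independence. Multiplying all the $\mathbf X_i$ by a common random factor generally turns the unconditional limit into a scale mixture.

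## Appendix: Technical details

### A.1 Proof of Lemma 4.1

Part (a) follows from the strong law and Assumption 2.1. For the maximum, note that convergence of $\|H\|_N^2$ forces $H(\mathbf X_N)^2/N\to0$.

For (b), use
$$|(f-g)^2-(f'-g')^2|\le4H\,(|f-f'|+|g-g'|).$$
By the Cauchy-Schwarz inequality, a net of $\mathcal F$ of radius $\varepsilon\|H\|_{2,Q}$ in $L_2(Q)$ yields a net of $\{(f-g)^2\}$ of radius $2\varepsilon\,Q(4H^2)$ in $L_1(Q)$, with the squared cardinality. So (F1) applies with envelope $4H^2$.

Along a sequence satisfying (b), a finite $\varepsilon$-net of $\mathcal F$ for $\|\cdot\|_N$ is a $2\varepsilon$-net for $\|\cdot\|_{2,\mathbb P}$ once $N$ is large. This proves total boundedness.

For (c), expand
$$\Sigma_N(f,g)=\frac1N\sum_i\frac{q_i}{p_i}f(\mathbf X_i)g(\mathbf X_i)-\frac{d_N}N\,\theta_N(f)\theta_N(g).$$
Replacing $p_i$ by $p(\mathbf W_i)$ changes each average involved by $o(1)\|H\|_N^2$. The strong law thus gives (c) almost surely for all $f,g$ in a countable dense subset of $\mathcal F$. The forms $\Sigma_N$ and $\Sigma$ are bilinear and nonnegative, with $\Sigma_N(h,h)\le2\|h\|_N^2/\pi_\star$ for large $N$ and $\Sigma(h,h)\le\|h\|_{2,\mathbb P}^2/\pi_\star$. By Cauchy-Schwarz, (a) and (b), the convergence extends to all of $\mathcal F$. ∎

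### A.2 Proof of Theorem 4.1: conditional convergence

Fix a data sequence for which Lemma 4.1 and the convergence in Assumption 2.1 hold. For large $N$ we have $p_i\ge\pi_\star/2$ and $|\theta_N(h)|\le(N/d_N)\|h\|_N$. Hence, for a constant $C$ and every function $h$,
$$|a_i(h)|\le C\big(|h(\mathbf X_i)|+\|h\|_N\big).\tag{5}$$

*Marginals.* The vector $(\widetilde{\mathbb G}_N(S)f_1,\dots,\widetilde{\mathbb G}_N(S)f_r,\zeta_N)$ is a sum of independent centred vectors. By (5) and Lemma 4.1(a), these are bounded by a deterministic sequence tending to zero. The covariance matrix of the sum is block diagonal, with blocks tending to $(\Sigma(f_j,f_l))_{j,l}$ and $D_p$. The Lindeberg theorem gives the required Gaussian limit.

*Equicontinuity.* By (5), $N^{-1}\sum_ia_i(h)^2\le4C^2\|h\|_N^2$, so Hoeffding's inequality gives
$$\Pr\big(|\widetilde{\mathbb G}_N(S)h|>x\big)\le2\exp\big(-x^2/(2C^2\|h\|_N^2)\big).$$
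The process is linear in $(f(\mathbf X_i))_{i\le N}\in\mathbb R^N$, hence separable for $\|\cdot\|_N$. By Lemma 4.1(b), for large $N$ every $h\in\mathcal F_\delta$ has $\|h\|_N\le2\delta$. Applying (F2) with $\rho=C\|\cdot\|_N$, and using $\|H\|_N\ge1$, we get
$$\limsup_N\mathbb E_S\|\widetilde{\mathbb G}_N(S)\|_{\mathcal F_\delta}\le2CK\|H\|_{2,\mathbb P}\,J(\delta),$$
which tends to zero with $\delta$.

Now apply (F3) to $\mathcal F$ with one isolated point added to carry $\zeta_N$. The limits $\mathbb G$ and $Z$ are jointly Gaussian and uncorrelated, hence independent. The law of $\mathbb G$ is tight and determined by $\Sigma$, so it does not depend on the data sequence. Unconditional convergence is proved in Section A.6. ∎

### A.3 Proof of Lemma 4.2

Units with $p_i=1$ belong to every sample, and deleting them changes neither $k-\mu_N$ nor $d_N$. In this section and the next we may therefore assume $0<p_i<1$, so that all sizes $0,\dots,N$ are possible.

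Adding unit $i$ to a sample that omits it multiplies its Poisson probability by $p_i/q_i$. Summing over such samples of size $j$ gives the familiar recursion (see Chen et al., 1994)
$$q_i\,\pi_i(j+1)=r_j\,p_i\,(1-\pi_i(j)),\qquad r_j=\frac{\Pr(\#S=j)}{\Pr(\#S=j+1)},\qquad0\le j<N.\tag{6}$$

We argue by induction on $N$, the case $N=1$ being trivial. Primes refer to the population $\{1,\dots,N-1\}$. By the induction hypothesis $\pi_1'(j)$ is nondecreasing in $j$, and by (6) so is $r_j'$. For $0<j<N$,
$$\frac{\pi_N(j)}{1-\pi_N(j)}=\frac{p_N}{q_N}\,r'_{j-1}.$$
Since $\pi_N(0)=0$ and $\pi_N(N)=1$, it follows that $\pi_N(j)$ is nondecreasing in $j$.

The case $k=l$ is trivial, so let $k<l$. Draw Bernoulli variables $A\le B$ with means $\pi_N(k)$ and $\pi_N(l)$. Then $k-A\le l-B$, so given $(A,B)$ we can draw $S'_{k-A}\subset S'_{l-B}$. Add unit $N$ to the first set if $A=1$, and to the second if $B=1$. The resulting sets are nested. They have the laws of $S_k$ and $S_l$, because given the status of unit $N$, the rest of a rejective sample is a rejective sample of the remaining size. ∎

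### A.4 Proof of Lemma 4.3

If $k\in\{0,N\}$, then $\sum_i|\pi_i(k)-p_i|=m-1\ge d_N$ and there is nothing more to prove. Otherwise, for $j\in\{k-1,k\}$, put
$$t_i(j)=q_i\pi_i(j+1)+p_i\pi_i(j)-p_i=(r_j-1)\,p_i\,(1-\pi_i(j)),\tag{7}$$
where the second equality is (6). By Lemma 4.2, $\pi_i(j)\le\pi_i(j+1)$, so the first expression gives
$$\pi_i(j)-p_i\le t_i(j)\le\pi_i(j+1)-p_i.\tag{8}$$
Summing over $i$ yields $j-\mu_N\le\sum_it_i(j)\le j+1-\mu_N$. By the second expression in (7), the sign of $t_i(j)$ does not depend on $i$. Hence
$$\sum_i|t_i(j)|\le m.$$
Also by (8), $t_i(k-1)\le\pi_i(k)-p_i\le t_i(k)$. This proves the first claim.

Next, (7) and (8) give
$$m\ge|r_j-1|\sum_ip_i(1-\pi_i(j))\ge|r_j-1|\sum_ip_i(q_i-t_i(j))\ge|r_j-1|\,(d_N-m).$$
If $m<d_N$, then $|t_i(j)|\le p_i|r_j-1|\le p_i\,m/(d_N-m)$ for both values of $j$. This proves the second claim. ∎

### A.5 Proof of Proposition 4.1

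Choose $C$ bounding $N/d_N$ and $N^{-1}\sum_iH(\mathbf X_i)$ for large $N$. Then
$$\|\theta_N\|_{\mathcal F}\le C^2,\qquad\frac1N\sum_ip_i\|a_i\|_{\mathcal F}\le C+C^2.$$

*The window.* Fix $\delta>0$, and let $I_N$ be the set of possible sizes $k$ with $|k-\mu_N|\le\delta\sqrt N$. For large $N$ we have $n\in I_N$, and Lemma 4.3 gives
$$|\pi_i(k)-p_i|\le\frac{2C\delta\,p_i}{\sqrt N}\qquad\text{for all }i\text{ and all }k\in I_N.$$
Given $k\in I_N$, nest $S_k$ and $S_n$ by Lemma 4.2. Unit $i$ then lies in exactly one of them with probability $|\pi_i(k)-\pi_i(n)|$, so
$$\mathbb E_S\big\|\widetilde{\mathbb G}_N(S_k)-\widetilde{\mathbb G}_N(S_n)\big\|_{\mathcal F}\le\frac1{\sqrt N}\sum_i|\pi_i(k)-\pi_i(n)|\,\|a_i\|_{\mathcal F}\le C'\delta,\tag{9}$$
where $C'=4C(C+C^2)$.

Let $b$ be a bounded 1-Lipschitz function on $\ell^\infty(\mathcal F)$. The law of $S$ given $|\zeta_N|\le\delta$ is a mixture of the laws of the $S_k$, $k\in I_N$. Therefore (9) implies
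$$\Big|\mathbb E_S\big[b(\widetilde{\mathbb G}_N(S))\,\big|\,|\zeta_N|\le\delta\big]-\mathbb E_S\,b(\widetilde{\mathbb G}_N(S_n))\Big|\le C'\delta .$$
The event $\{|Z|\le\delta\}$ has positive probability, its boundary is null, and it is independent of $\mathbb G$. By the assumed joint convergence, the conditional expectation above tends to $\mathbb E\,b(\mathbb G)$. Letting $N\to\infty$ and then $\delta\to0$ proves $\widetilde{\mathbb G}_N(S_n)\Rightarrow\mathbb G$.

*The weights.* Put $m=|n-\mu_N|+1=o(\sqrt N)$. By (3),
$$\|\mathbb G_N^{\mathbf p}(S_n)-\widetilde{\mathbb G}_N(S_n)\|_{\mathcal F}\le C^2m/\sqrt N\to0.$$
By Lemma 4.3,
$$\mathbb E_S\|\mathbb G_N^{\boldsymbol\pi}(S_n)-\mathbb G_N^{\mathbf p}(S_n)\|_{\mathcal F}\le\frac1{\sqrt N}\sum_i\Big|1-\frac{\pi_i(n)}{p_i}\Big|H(\mathbf X_i)\le\frac{Cm\sqrt N}{d_N-m}\to0 .$$
The three processes thus have the same limit. ∎

### A.6 Proof of Theorem 4.2 and unconditional convergence

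By Lemma 4.1(a) and Section A.2, almost every data sequence satisfies the hypotheses of Proposition 4.1. This proves the conditional part of Theorem 4.2.

Now let $Y_N$ be any of $\widetilde{\mathbb G}_N(S)$, $\mathbb G_N^{\mathbf p}(S_n)$ and $\mathbb G_N^{\boldsymbol\pi}(S_n)$. It has the form $f\mapsto\sum_ie_if(\mathbf X_i)$, where the $e_i$ are measurable functions of the sample and the auxiliary variables. The quantity $\sup_{h\in\mathcal F_\delta}|\sum_ie_ih(\mathbf X_i)|$ is continuous in $e$, and measurable for fixed $e$ by Assumption 2.3. So $\|Y_N\|_{\mathcal F_\delta}$ is measurable.

We may therefore integrate the conditional convergence over the data, by dominated convergence. This gives unconditional convergence of the finite-dimensional laws, and
$$\lim_N\mathbb E\big(1\wedge\|Y_N\|_{\mathcal F_\delta}\big)=\mathbb E\Big(1\wedge\sup_{\|f-g\|_{2,\mathbb P}<\delta}|\mathbb Gf-\mathbb Gg|\Big).$$
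The right side tends to zero with $\delta$, since the paths of $\mathbb G$ are uniformly continuous. An application of (F3) completes the proofs of Theorems 4.1 and 4.2. ∎
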